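# The Price of Negation in Qualitative Proofs of Security

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern showed that a qualitative security proof in first-order conditional logic yields a concrete error bound if it stays within a universal fragment without negated or nested conditionals. It is shown here that the whole logic has a quantitative reading, provided that two error thresholds are used and are assigned according to polarity. An entailment is valid iff, for some constant $K$, its reading with thresholds $\epsilon$ and $K\epsilon$ is valid whenever $0<\epsilon<1/K$. The worst-case loss $K$ is then determined: for derivations of size $\ell$ and fixed depth $d$, it is a tower of $d+1$ exponentials in $\ell^{\Theta(1)}$. When conditionals are not nested, the depth counts only quantifiers whose scope contains both a positive and a negative conditional. Each layer of such quantifiers thus costs exactly one exponential in the worst case.

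## 1 Introduction

An asymptotic proof of security shows that a protocol fails with negligible probability if its components do. Someone choosing a key length needs to know more, namely, how much larger the first probability can be than the second. This ratio is the *loss*. Tracking it by hand is tedious, so it is attractive to reason without numbers and recover the loss afterwards.

Halpern (2008) showed that first-order conditional logic supports this way of working. A conditional $\varphi\to\psi$ is evaluated in a sequence of probability measures, indexed by the security parameter. It says that the probability of $\neg\psi$ given $\varphi$ tends to 0 (Goldszmidt, Morris, and Pearl 1993) or, in Halpern's variant, that it is negligible. Its quantitative counterpart $\varphi\to^r\psi$ says that this probability is eventually at most $r$. Halpern considered the fragment $\mathcal L_C^0$ of formulas $\forall x_1\ldots\forall x_n(\varphi\to\psi)$ with $\varphi$ and $\psi$ first-order. From a derivation in this fragment and a target error for the conclusion, he computes in polynomial time errors for the assumptions that suffice to meet the target.

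Much ordinary reasoning about security lies outside this fragment. A reduction starts by supposing that an attack succeeds with *non*-negligible probability. A typical lemma says that for every adversary that breaks one scheme, there is an adversary that breaks another. The full language $\mathcal L_C$ of Friedman, Halpern, and Koller (2000) can express such statements. However, Halpern points out that his conversion does not extend to $\mathcal L_C$: a proof of $\neg(\varphi\to\psi)$ need not give $\neg(\varphi\to^r\psi)$ for a prescribed $r$, however small the errors in the assumptions. This leaves a natural question. How much concrete security, if any, does a proof in the full logic certify?

The first result of this paper is that every valid entailment certifies a constant loss. To see what this should mean, write $B\psi$ for $\mathit{true}\to\psi$, and consider the inference of $\neg B\psi_2$ from $B\psi_1$ and $\neg B(\psi_1\wedge\psi_2)$. It is unsound if all three conditionals are given the same threshold. But if $\psi_1$ fails with probability at most $\epsilon$, and $\psi_1\wedge\psi_2$ fails with probability more than $2\epsilon$, then $\psi_2$ fails with probability more than $\epsilon$. In general, I give threshold $\epsilon$ to the positive conditionals of the assumptions and the negative conditionals of the conclusion, and threshold $K\epsilon$ to the others. (Conditionals nested in an antecedent have no polarity, and need more care.) Theorem 3.3 says that an entailment in $\mathcal L_C$ is valid iff this reading is valid for some $K$ independent of $\epsilon$.

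The second result says how large $K$ can be. Let $\exp_0(x)=x$ and $\exp_{i+1}(x)=2^{\exp_i(x)}$. For each fixed $d\ge 0$, the largest loss of an entailment with a derivation of size $\ell$ and depth at most $d$ is
$$\exp_{d+1}\big(\ell^{\Theta(1)}\big).$$
In the absence of nested conditionals, depth is the nesting depth of those quantifiers whose scope contains conditionals of both polarities. Boolean combinations of $\mathcal L_C^0$ formulas have depth 0, as does $\forall x\exists y\forall z(\varphi\to\psi)$ for first-order $\varphi$ and $\psi$. The lemma about adversaries above has positive depth. So the tower is built by negation *under* a quantifier. The upper bound also covers nested conditionals, which are charged two units of depth, and it is independent of the background first-order theory. Both results give guarantees that hold in all models; unlike Halpern's theorem, they do not produce a derivation in a quantitative calculus.

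For propositional conditionals, the error of a conclusion is at most the sum of the errors of the premises (Adams 1975), and Gilio (2000) gives exact bounds for the individual rules. Datta et al. (2015) build a protocol logic with concrete bounds on Halpern's approach. Baelde et al. (2024), working in the logic of the Squirrel prover, rewrite a large class of asymptotic proofs as concrete ones, improving the bounds exponentially. Neri, Oliva, and Pischke (2026) extract computable bounds from probabilistic proofs in finite-type arithmetic. As far as I know, no conversion has been given for all of $\mathcal L_C$.

The methods owe much to proof theory. "Negligible" behaves like "feasible" in the almost consistent theories of Parikh (1971), where towers are known to arise (see also Carbone 2000). My lower bound adapts the constructions of Statman (1979) and Orevkov (1979) and Solovay's shortening of cuts (see Pudlák 1998). For ordinary cut elimination, Buss (2012) determines the height of the tower to within an additive constant. Here the height is determined exactly, for a semantic quantity, and with a notion of depth that ignores most quantifiers. The upper bound combines a game in the style of Pudlák and Buss (1995) with the backtracking of Ackermann's (1940) substitution method.

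Section 2 reviews the logic. Section 3 defines the quantitative reading, shows that the loss is finite, and proves the two bounds.

## 2 First-Order Conditional Logic

Fix a finite first-order vocabulary with equality. The language $\mathcal L_C$ is generated from the atomic formulas, including *true* and *false*, by $\neg$, $\wedge$, $\forall$, and the binary operator $\to$. The symbols $\vee$, $\Rightarrow$, $\Leftrightarrow$, and $\exists$ are abbreviations. A formula without $\to$ is *first-order*. A conditional $\varphi\to\psi$ is *simple* if $\varphi$ and $\psi$ are first-order, and *nested* otherwise. I write $B\varphi$ for $\mathit{true}\to\varphi$ and $N\varphi$ for $\neg\varphi\to\mathit{false}$. The quantitative language has operators $\to^r$, for $r\in[0,1]$, in place of $\to$.

A *PS structure* $M$ consists of a domain $D$, a set $W$ of worlds, an interpretation of the vocabulary over $D$ at each world, and a sequence $\Pr_1,\Pr_2,\ldots$ of probability measures. The measures are defined on a common algebra of subsets of $W$ that contains all sets defined by formulas. Formulas are evaluated at *points* $(w,V)$, where $w$ is a world and $V$ is a valuation of the variables.

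Only conditionals need comment. Under $V$, the *$n$th error* of $\varphi\to\psi$ is $\Pr_n(\neg\psi\mid\varphi)$, taken to be 0 if $\Pr_n(\varphi)=0$. In the semantics $\models$, the conditional holds if its errors tend to 0. In the semantics $\models^{sp}$, it holds if they are eventually below every inverse polynomial. The formula $\varphi\to^r\psi$ holds if they are eventually at most $r$. Since the sequence may be constant, the quantitative results below apply in particular to a single measure, that is, to a fixed security parameter.

Fix a set $\Lambda$ of first-order sentences. *All structures are assumed to satisfy $\Lambda$ at every world.* A structure *satisfies* a formula if the formula holds at all points. I write $\Delta\models\varphi$ if every PS structure that satisfies all of $\Delta$ satisfies $\varphi$, and similarly for $\models^{sp}$.

A formula is *rigid* if it is built from conditionals and equations between variables using $\neg$, $\wedge$, and $\forall$. I use the following axioms and rules.

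- **$\Lambda$-AX.** All first-order consequences of $\Lambda$.
- **C0.** All instances of propositional tautologies.
- **C1.** $\varphi\to\varphi$.
- **C2.** $((\varphi\to\psi_1)\wedge(\varphi\to\psi_2))\Rightarrow(\varphi\to(\psi_1\wedge\psi_2))$.
- **C3.** $((\varphi_1\to\psi)\wedge(\varphi_2\to\psi))\Rightarrow((\varphi_1\vee\varphi_2)\to\psi)$.
- **C4.** $((\varphi_1\to\varphi_2)\wedge(\varphi_1\to\psi))\Rightarrow((\varphi_1\wedge\varphi_2)\to\psi)$.
- **C6.** $\neg(\mathit{true}\to\mathit{false})$.
- **F1.** $\forall x\varphi\Rightarrow\varphi[x/t]$, if no variable of $t$ is captured, and either $\varphi$ is first-order or $t$ is a variable.
- **F2.** $\forall x(\varphi\Rightarrow\psi)\Rightarrow(\forall x\varphi\Rightarrow\forall x\psi)$.
- **F3.** $\varphi\Rightarrow\forall x\varphi$, if $x$ is not free in $\varphi$.
- **F4.** $x=y\Rightarrow(\varphi_1\Rightarrow\varphi_2)$, if $\varphi_1$ is quantifier-free and $\varphi_2$ results from it by changing some occurrences of $x$ to $y$.
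- **RIG.** $\varphi\Rightarrow N\varphi$, if $\varphi$ is rigid.
- **MP.** From $\varphi$ and $\varphi\Rightarrow\psi$ infer $\psi$.
- **Gen.** From $\varphi$ infer $\forall x\varphi$.
- **R1.** From $\varphi_1\Leftrightarrow\varphi_2$ infer $(\varphi_1\to\psi)\Leftrightarrow(\varphi_2\to\psi)$.
- **R2.** From $\psi_1\Rightarrow\psi_2$ infer $(\varphi\to\psi_1)\Rightarrow(\varphi\to\psi_2)$.

A *derivation of $\varphi$ from $\Delta$* is a sequence of *lines* ending with $\varphi$, each of which is an axiom, belongs to $\Delta$, or follows from earlier lines by a rule. Its *size* is its total number of symbols.

This is the system $\mathrm{AX}_C^\Lambda$ of (Halpern 2008), except that RIG replaces two axioms, C5 and F5, that amount to special cases of it. The upper bound below therefore applies to $\mathrm{AX}_C^\Lambda$. So does the lower bound, which does not use RIG. No completeness theorem is needed anywhere.

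## 3 The loss of qualitative reasoning

I first define the quantitative reading and show that every valid entailment has finite loss. I then bound the loss in terms of a derivation, and finally show that the height of the bound cannot be lowered.

### 3.1 Two Thresholds Suffice

Write $\alpha\ll_r\beta$ for $(\alpha\vee\beta)\to^r\neg\alpha$. Then $\varphi\to^r\psi$ is equivalent to $(\varphi\wedge\neg\psi)\ll_r\varphi$. This form separates the two roles of the antecedent: its first occurrence is negative, and its second is positive.

**Definition 3.1:** Given $0<\epsilon\le\delta<1$, the *strict reading* $\theta^-$ and the *lax reading* $\theta^+$ of $\theta\in\mathcal L_C$ are defined as follows. Atomic formulas are unchanged, both readings commute with $\wedge$ and $\forall$, and
$$(\neg\theta)^-=\neg\theta^+,\qquad(\neg\theta)^+=\neg\theta^-,$$
$$(\varphi\to\psi)^-=\big((\varphi^+\wedge\neg\psi^-)\ll_\epsilon\varphi^-\big),\qquad(\varphi\to\psi)^+=\big((\varphi^-\wedge\neg\psi^+)\ll_\delta\varphi^+\big).$$
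Write $\Delta\models_{\epsilon,\delta}\varphi$ if every PS structure that satisfies $\theta^-$ for all $\theta\in\Delta$ satisfies $\varphi^+$. Let $\mathrm{loss}(\Delta,\varphi)$ be the infimum of the $K\ge1$ such that $\Delta\models_{\epsilon,K\epsilon}\varphi$ for all $0<\epsilon<1/K$. If there is no such $K$, the loss is infinite. ∎

For a simple conditional, the two readings are equivalent to $\varphi\to^\epsilon\psi$ and $\varphi\to^\delta\psi$. On $\mathcal L_C^0$, then, the definition asks what Halpern's conversion asks: that errors $\epsilon$ in the assumptions guarantee error $\delta$ in the conclusion.

It is convenient to regard a conditional as a three-valued object, as Dubois and Prade (1994) do. A *test* is a function $s:W\to\{-1,0,1\}$. Tests are ordered pointwise. The *quasi-conjunction* $s_1*s_2$ (Adams 1975) is $-1$ where either test is $-1$, and is $\max(s_1,s_2)$ elsewhere. This operation is associative, commutative, and monotone, and the zero test is its unit.

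For a measurable test $s$, let $e_n(s)=\Pr_n(s=-1\mid s\ne0)$, taken to be 0 if $\Pr_n(s\neq 0)=0$. Say that $s$ is *$r$-good* if $e_n(s)\le r$ for all sufficiently large $n$. The next lemma is essentially due to Adams.

**Lemma 3.2:** *For measurable tests, $s_1\le s_2$ implies $e_n(s_2)\le e_n(s_1)$. Moreover, $e_n(s_1*s_2)\le e_n(s_1)+e_n(s_2)$ for all measurable $s_1$ and $s_2$.*

**Proof:** For $r\in[0,1]$, we have $e_n(s)\le r$ iff $(1-r)\Pr_n(s=-1)\le r\Pr_n(s=1)$. Increasing $s$ preserves this inequality. For the second claim, the event $s_1*s_2=-1$ is the union of the events $s_i=-1$, and the event $s_1*s_2\ne0$ contains both events $s_i\ne0$. ∎

Given truth values for $\alpha$ and $\beta$ at each world, let $\langle\alpha,\beta\rangle$ be the test that is $-1$ where $\alpha$ holds, 1 where $\beta\wedge\neg\alpha$ holds, and 0 elsewhere. Thus $\alpha\ll_r\beta$ holds iff $\langle\alpha,\beta\rangle$ is $r$-good. For a conditional $\chi=(\varphi\to\psi)$ and a fixed valuation, put
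$$[\chi]=\langle\varphi\wedge\neg\psi,\varphi\rangle,\quad[\chi]^-=\langle\varphi^+\wedge\neg\psi^-,\varphi^-\rangle,\quad[\chi]^+=\langle\varphi^-\wedge\neg\psi^+,\varphi^+\rangle.$$
The following facts concern a single world $u$. They are checked by truth tables, so they hold for any assignment of truth values that respects the connectives.

- **(T1)** If $(\chi_1\wedge\chi_2)\Rightarrow\chi$ is an instance of C2, C3, or C4, then $([\chi_1]*[\chi_2])(u)\le[\chi](u)$.
- **(T2)** If $\varphi_1\Leftrightarrow\varphi_2$ holds at $u$, then $[\varphi_1\to\psi](u)=[\varphi_2\to\psi](u)$. If $\psi_1\Rightarrow\psi_2$ holds at $u$, then $[\varphi\to\psi_1](u)\le[\varphi\to\psi_2](u)$.
- **(T3)** Let $\chi=(\varphi\to\psi)$. If $\theta^-\Rightarrow\theta$ and $\theta\Rightarrow\theta^+$ hold at $u$ for both $\theta=\varphi$ and $\theta=\psi$, then $[\chi]^-(u)\le[\chi](u)\le[\chi]^+(u)$.

**Theorem 3.3:** *For all $\Delta\cup\{\varphi\}\subseteq\mathcal L_C$, the following are equivalent:*

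*(a) $\Delta\models\varphi$;*

*(b) $\Delta\models^{sp}\varphi$;*

*(c) $\mathrm{loss}(\Delta,\varphi)$ is finite;*

*(d) $\Delta\models_{\epsilon,\delta}\varphi$ for some $0<\epsilon\le\delta<1$.*

**Proof:** A *test structure* is like a PS structure, but has a family $\mathcal F$ of tests in place of the measures. The family must contain the zero test, be closed under $*$, and omit the constant test $-1$. A conditional $\chi$ holds if $s\le[\chi]$ for some $s\in\mathcal F$. I show that (a)–(d) are all equivalent to

(e) every test structure that satisfies $\Delta$ satisfies $\varphi$.

*(e) implies (a) and (b).* Given a PS structure, let $\mathcal F$ consist of the measurable tests whose errors tend to 0 (respectively, are eventually below every inverse polynomial). By Lemma 3.2 this gives a test structure. By the same lemma and induction on formulas, the two structures make the same formulas true at each point.

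*(e) implies (c).* Suppose that the loss is infinite. For each integer $K\ge1$, choose $0<\epsilon_K<1/K$ and a structure $M_K$ witnessing the failure of $\Delta\models_{\epsilon_K,K\epsilon_K}\varphi$. Regard $M_K$ as a first-order structure with three sorts: elements, worlds, and measurable tests. Give it

- the symbols of the vocabulary, each with an extra argument for the world;
- the zero test, the operation $*$, and the relations $s(u)=j$ for $j=-1,0,1$;
- predicates $\mathcal G^-$ and $\mathcal G^+$ for the $\epsilon_K$-good and the $K\epsilon_K$-good tests;
- for each $\theta\in\mathcal L_C$, relations recording where $\theta^-$ and $\theta^+$ hold.

Take a nonprincipal ultraproduct of these structures. Each object of the third sort determines a test on the new set of worlds. Let $\mathcal F$ consist of the tests determined by finite quasi-conjunctions of members of $\mathcal G^-$. In $M_K$, a quasi-conjunction of at most $K$ members of $\mathcal G^-$ lies in $\mathcal G^+$, and no member of $\mathcal G^+$ is constantly $-1$. By Łoś's theorem, every member of $\mathcal F$ is determined by a member of $\mathcal G^+$, and we have a test structure.

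I claim that at each of its points, $\theta^-$ implies $\theta$ and $\theta$ implies $\theta^+$. The proof is by induction on $\theta$. The clauses of Definition 3.1 for atoms, $\neg$, $\wedge$, and $\forall$ pass to the ultraproduct, which settles these cases. Now let $\chi$ be a conditional. In each $M_K$, Lemma 3.2 shows that $\chi^-$ holds iff $s\le[\chi]^-$ for some $s\in\mathcal G^-$, and that $\chi^+$ holds iff $s\le[\chi]^+$ for some $s\in\mathcal G^+$. These statements are first-order, so they hold in the ultraproduct. There, the induction hypothesis and (T3) give $[\chi]^-\le[\chi]\le[\chi]^+$, and the claim follows.

In the ultraproduct, the strict readings of $\Delta$ hold at all points and $\varphi^+$ fails at some point. By the claim, (e) fails.

*Each of (a), (b), and (d) implies (e).* Since (c) clearly implies (d), this will finish the proof. Suppose that a test structure $C$ satisfies $\Delta$ but not $\varphi$. Truth in $C$ is first-order expressible over the sorts $D$, $W$, and $\mathcal F$, so by the Löwenheim–Skolem theorem we may take all three to be countable. Enumerate $\mathcal F$ as $s_1,s_2,\ldots$. Let $z_1,z_2,\ldots$ list, each infinitely often, the tests $[\chi]$ arising from a conditional $\chi$ and a valuation under which $\chi$ is false. There are countably many of these, and $[\mathit{true}\to\mathit{false}]$ is one.

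Fix $n$. I construct $\Pr_n$ in the manner of Adams. Start with $X_0=\{1,\ldots,n\}$. Given $X_j$, the quasi-conjunction $s$ of $\{s_i:i\in X_j\}$ belongs to $\mathcal F$, so there is a world $u_j$ with $s(u_j)>z_n(u_j)$. In particular, $s_i(u_j)\ne-1$ for all $i\in X_j$. If $z_n(u_j)=-1$, stop. Otherwise $z_n(u_j)=0$ and $s(u_j)=1$, so $X_{j+1}=\{i\in X_j:s_i(u_j)\ne1\}$ is smaller than $X_j$. The process therefore stops. Let $\Pr_n$ choose the index $j$ with probability proportional to $\eta^j$, where $\eta=2^{-n-1}$, and return $u_j$.

Then $e_n(z_n)=1$. If $i\le n$ and $j$ is the first index with $s_i(u_j)=-1$, then $i\notin X_j$, so $s_i(u_{j'})=1$ for some $j'<j$. Hence $e_n(s_i)\le\eta/(1-\eta)\le2^{-n}$. It follows that the test of a conditional true in $C$ eventually has error at most $2^{-n}$, while the test of a false one has error 1 infinitely often.

By induction on $\theta$, truth in $C$ now agrees at every point with truth in the resulting PS structure under both $\models$ and $\models^{sp}$. It also agrees with the truth of $\theta^-$ and of $\theta^+$, for all $0<\epsilon\le\delta<1$. So (a), (b), and (d) all fail. ∎

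### 3.2 Bounding the Loss of a Derivation

Theorem 3.3 gives no value for the loss. To obtain one from a derivation, I need the following measure.

**Definition 3.4:** A formula is *unipolar* if all its conditionals are simple, and either all lie under an even number of negations or all lie under an odd number. Unipolar formulas, which include the first-order ones, have *depth* 0. For other formulas,
$$\mathrm{dp}(\neg\theta)=\mathrm{dp}(\theta),\qquad\mathrm{dp}(\theta_1\wedge\theta_2)=\max_i\mathrm{dp}(\theta_i),$$
$$\mathrm{dp}(\forall x\theta)=\mathrm{dp}(\theta)+1,\qquad\mathrm{dp}(\theta_1\to\theta_2)=\max_i\mathrm{dp}(\theta_i)+2.$$
The depth of a derivation is the largest depth of its lines. ∎

The formulas of depth 0 are exactly the Boolean combinations of unipolar formulas.

**Theorem 3.5:** *There is a constant $c$, independent of the vocabulary and of $\Lambda$, such that if $\varphi$ has a derivation from $\Delta$ of size $\ell$ and depth $d$, then*
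$$\mathrm{loss}(\Delta,\varphi)\le\exp_{d+1}(c\ell^4).$$
*If $d=0$, then $\mathrm{loss}(\Delta,\varphi)\le2^{\ell^2}$.*

The proof takes up the rest of this subsection. Fix the derivation, an integer $L\ge0$, and $\epsilon>0$ such that $\delta=2^L\epsilon<1$. Suppose that $M$ satisfies the strict readings of $\Delta$, but $\varphi^+$ fails at $(w_0,V_0)$. It suffices to show that $L<\ell^2$ if $d=0$, and that $L<\exp_d(c\ell^4)$ if $d\ge1$, for a suitable integer $c$.

A *level* is a number $m\in\{0,\ldots,L\}$. A measurable test is *good at level $m$* if it is $2^m\epsilon$-good. A formula $\theta$ of depth 0 is *true at level $m$* if it is true in $M$ when each $\to$ is replaced by $\to^{2^m\epsilon}$. Since $\epsilon\le2^m\epsilon\le\delta$, induction on $\theta$ gives the first of the following facts. Lemma 3.2 gives the second.

- **(L1)** If $\theta$ has depth 0, then at each point $\theta^-$ implies that $\theta$ is true at level $m$, which in turn implies $\theta^+$.
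- **(L2)** If $s_1$ and $s_2$ are good at level $m$ and $s_1*s_2$ is not, then $m$ is the least level at which $s_1$ and $s_2$ are both good.

**The case $d=0$.** Consider a unipolar line. The sets of levels at which it is false, one set for each point, are either all initial segments or all final segments. Choose a point where this set is largest. If the line is false anywhere at level $m$, it is false at the chosen point at level $m$. Let $Y$ consist of the chosen points and $(w_0,V_0)$.

For each level $m$, consider the first line that is false at level $m$ at some point of $Y$. By (L1), there is one, and it is not in $\Delta$. It does not come from MP, since a premise would be false at the same point. It does not come from Gen, R1, or R2, since the premise would be unipolar and false somewhere, and hence false at a point of $Y$. So it is an axiom.

All axioms other than C2–C4 are true at every level. By (T1), Lemma 3.2, and (L2), an instance of C2–C4 is false at a given point for at most one level. If the derivation has $p$ unipolar lines and $q$ instances of C2–C4, then $p+q\le\ell$, and so $L+1\le(p+1)q\le\ell^2$.

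**The case $d\ge1$.** A counterexample to a universal formula may now depend on the level. I let an oracle, which may be unreliable, choose a secret level and supply counterexamples. The derivation provides a way either to discover the secret level or to improve on one of the oracle's answers. Removing the oracle's answers rank by rank leaves a procedure that discovers the level by yes/no questions. The number of these questions bounds $L$.

A *ground formula* is the result of replacing the free variables of a formula by elements of $D$. It inherits its depth, and whether it is rigid, from that formula. An *oracle* consists of a secret level $m$ and an answer to each of the following *questions*.

1. For a ground formula $\forall x\theta(x)$ of depth $r\ge1$ and a world $w$, the question $(\forall x\theta,w)$ has *rank* $r$. Its answer is an element of $D$. If $\forall x\theta$ is rigid, the questions for different $w$ count as the same question.
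2. For a nested ground conditional $\chi$ of depth $r$, the question $(\chi)$ has rank $r$. Its answer is a measurable test.
3. For such a $\chi$ and a measurable test $s$, the question $(\chi,s)$ has rank $r-1$. Its answer is a world.

The oracle also answers truthfully every yes/no question about $m$. These questions have rank 0. Call a test *accepted* if it is good at level $m$.

An oracle gives each ground formula a *value* at each world, and makes certain possible answers *successful*, by the following recursion. The value of a formula of depth 0 is its truth value at level $m$. Values respect the connectives. For the remaining formulas, with $[\chi]$ now computed from values:

- An answer $a$ to $(\forall x\theta,w)$ is successful if $\theta(a)$ has value false at $w$. The formula $\forall x\theta$ has value false at $w$ iff the oracle's answer is successful.
- An answer $u$ to $(\chi,s)$ is successful if $s(u)>[\chi](u)$.
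- An answer $s$ to $(\chi)$ is successful if $s$ is accepted and the oracle's answer to $(\chi,s)$ is unsuccessful. The conditional $\chi$ has value true iff the oracle's answer to $(\chi)$ is successful.

Three consequences follow by induction. First, the value of a formula of depth $r$ depends only on $m$ and on answers of rank at most $r$, while success at a question of rank $r$ depends only on $m$ and on answers of rank less than $r$. Second, the value of a rigid formula does not depend on the world. Third, a formula of size at most $\ell$ can be evaluated at a world with at most $3\ell$ questions, since each subformula is visited at most once. For the rest of the proof, "true" and "false" refer to values.

A *search of rank $r$ and cost $h$* is a deterministic procedure that, given any oracle, asks at most $h$ questions, all of rank at most $r$, and then stops with one of two outputs. The output is either the secret level or a *correction*. A correction consists of a question of positive rank that was asked and received an unsuccessful answer, together with a successful answer to it. A search knows $M$ and has unlimited computing power.

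**Lemma 3.6:** *There is a search of rank $d-1$ and cost $O(\ell^4)$, where the implied constant is absolute.*

**Proof:** I first describe a search of rank $d$. It uses five operations on formulas that it has evaluated. Each takes $O(\ell)$ questions, and each either works as described or produces an output, in which case the search stops.

**(S1)** *If $\forall x\theta$ is true at $w$, then for any given $a$, confirm that $\theta(a)$ is true at $w$.* At depth 0 this is automatic. At positive depth, if $\theta(a)$ is false then $a$ gives a correction.

**(S2)** *If $\forall x\theta$ is false at $w$, find $a$ such that $\theta(a)$ is false at $w$.* At positive depth, use the oracle's answer. At depth 0, $\theta$ is unipolar, so an $a$ that falsifies $\theta(a)$ at $w$ for the largest set of levels will do. This choice requires no knowledge of $m$.

**(S3)** *If a conditional $\chi$ is true, find an accepted test $s$ and, for any world $u$ given later, confirm that $s(u)\le[\chi](u)$.* If $\chi$ is simple, take $s=[\chi]$. Otherwise take the oracle's answer to $(\chi)$. A world $u$ with $s(u)>[\chi](u)$ gives a correction to $(\chi,s)$.

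**(S4)** *If $\chi$ is false and $s$ is accepted, find $u$ with $s(u)>[\chi](u)$.* If $\chi$ is simple, then $[\chi]$ is known to the search, and $u$ exists by Lemma 3.2. Otherwise ask $(\chi,s)$. If the answer is unsuccessful, then $s$ gives a correction to $(\chi)$.

**(S5)** *If $s_1$ and $s_2$ are accepted, confirm that $s_1*s_2$ is accepted.* If it is not, (L2) reveals $m$.

Call a ground formula $\theta$ *discrepant* at $w$ if it is false there although $\theta^-$ holds in $M$, or true there although $\theta^+$ fails in $M$. From a discrepant formula, the search can pass to a discrepant ground instance of an immediate subformula, possibly at another world:

- For $\neg$ and $\wedge$, it evaluates the components.
- For a false $\forall x\theta$, it uses (S2). For a true one, it picks $a$ such that $\theta(a)^+$ fails at $w$, and uses (S1).
- For a false conditional $\chi$, the test $[\chi]^-$ is $\epsilon$-good, and hence accepted. Then (S4) gives $u$ with $[\chi]^-(u)>[\chi](u)$. By (T3), one side of $\chi$ is discrepant at $u$.
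- For a true conditional $\chi$, take $s$ from (S3). Since $s$ is $\delta$-good and $[\chi]^+$ is not, there is a world $u$ with $s(u)>[\chi]^+(u)$. By (S3), $[\chi](u)>[\chi]^+(u)$, and (T3) applies again.

By (L1), no formula of depth 0 is discrepant. So once the search has a discrepant formula, it stops within $O(\ell^2)$ questions.

The search begins by evaluating $\varphi$ at $(w_0,V_0)$. If $\varphi$ is true, it is discrepant. Otherwise the search has a false line, and it walks backwards through the derivation. Suppose that the current line is false at the current point $(w,V)$.

- If the line is in $\Delta$, it is discrepant.
- If it comes from MP, one of the premises is false at $(w,V)$.
- If it comes from Gen, (S2) gives a point at which the premise is false.
- If it comes from R1 or R2, then one of its two main conditionals, $\chi$, is true and the other, $\chi'$, is false. By (S3) and (S4), we get $s$ and $u$ with $[\chi](u)\ge s(u)>[\chi'](u)$. By (T2), the premise is false at $(u,V)$.

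It remains to see that the search stops when the false line is an axiom.

- Instances of $\Lambda$-AX, C0, and C6, and first-order instances of F1, are never false. Neither are instances of F4, because if $V(x)=V(y)$ then $\varphi_1$ and $\varphi_2$ give the same ground formula.
- For the other instances of F1, $t$ is a variable, and the confirmation in (S1) with $a=V(t)$ must fail.
- For F2, apply (S2) to the false universal formula, and then (S1), with the resulting element, to the two true ones. The confirmations cannot both succeed.
- For F3, (S2) would give a false ground formula identical to the true antecedent.
- For C1 and RIG, (S4) with the zero test would give a world where the test of the false conditional is $-1$. There is no such world. In the case of RIG, this is because the rigid formula is true at $w$ and hence at all worlds.
- For C2–C4, take $s_1$ and $s_2$ from (S3) for the true conditionals $\chi_1$ and $\chi_2$. Apply (S5), and then (S4) to the false conditional $\chi$, obtaining $u$ with $(s_1*s_2)(u)>[\chi](u)$. By (T1) and the monotonicity of $*$, the confirmations $s_i(u)\le[\chi_i](u)$ cannot both succeed.

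This completes the search of rank $d$. To lower its rank, divide the walk into at most $\ell$ *phases*, starting a new phase whenever it moves to the premise of Gen, R1, or R2. A phase asks $O(\ell^2)$ questions, and the current point $(w,V)$ is fixed throughout it.

Since $d\ge1$, a formula occurring in a line within the scope of a quantifier or of $\to$ has depth less than $d$. This has two consequences. First, every phase other than the first starts at a line of depth less than $d$, whose falsity does not depend on answers of rank $d$. Second, the questions of rank $d$ in a phase can only be those attached to Boolean components of lines at $(w,V)$. So they lie in a set of at most $\ell$ questions determined by $(w,V)$.

The new search answers the questions of rank $d$ itself, from a table that is initially arbitrary, and passes the others to the oracle. When it finds a correction of rank $d$, it enters the successful answer in the table and restarts *the current phase*. The entry stays successful, since success depends only on lower ranks. So no question is corrected twice, and each phase is restarted at most $\ell$ times. The search eventually outputs $m$ or a correction of rank less than $d$, and such an output is valid for the real oracle. The total cost is $O(\ell^4)$. ∎

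At the lower ranks, the possible questions are no longer confined to a small set, and the same idea costs an exponential.

**Lemma 3.7:** *If there is a search of rank $r\ge1$ and cost $h$, then there is one of rank $r-1$ and cost $h2^h$.*

**Proof:** Run the given search, answering questions of rank $r$ from a table that is initially arbitrary. If it outputs $m$ or a correction of lower rank, output that. If it corrects a question $q$ of rank $r$, enter the new answer, mark $q$, and run it again from the beginning. As before, a marked question is never corrected again.

Associate with each run the string in $\{0,1\}^h$ whose $i$th bit is 1 iff the run asks an $i$th question and that question was marked before the run began. After $q$ is corrected, the next run agrees with the previous one up to the first time that $q$ is asked. At that position the bit changes from 0 to 1. The strings therefore increase lexicographically, and there are at most $2^h$ runs. ∎

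To finish the proof of Theorem 3.5, let $h_0\ge 1$ be the cost in Lemma 3.6, and let $h_{i+1}=h_i2^{h_i}$. Since $2h\le2^h$ for positive integers $h$, we have $2h_{i+1}\le2^{2h_i}$, so $2h_i\le\exp_i(2h_0)$. Applying Lemma 3.7 $d-1$ times gives a search of rank 0 and cost $h_{d-1}$. It cannot output a correction, so it identifies each of the $L+1$ levels using at most $h_{d-1}$ yes/no questions. Hence
$$L<2^{h_{d-1}}\le\exp_d(2h_0)\le\exp_d(c\ell^4).$$
This proves Theorem 3.5. ∎

### 3.3 Derivations with Large Loss

The height $d+1$ is attained by one fixed set of assumptions. Take a constant $0$, a binary function symbol $f$, and a unary predicate $G$. Think of $f(y,x)$ as $y+2^x$, so that $x'=f(x,0)$ is the successor of $x$. Think of $G(x)$ as saying that a system is uncompromised after $x$ sessions. Let $\Delta^*$ consist of

- **A1.** $f(y,x')=f(f(y,x),x)$.
- **A2.** $z=0\Rightarrow B(z=0)$.
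- **A3.** $z=f(y,x)\Rightarrow B(z=f(y,x))$.
- **A4.** $B(G(x)\Rightarrow G(x'))$.

A2 and A3 say that arithmetic is almost certain, and A4 says that each session almost certainly does no harm. Let $\bar k$ be the numeral for $k$, let $\tau_{0,k}=\bar k$, and let $\tau_{i+1,k}=f(0,\tau_{i,k})$. In the intended interpretation, $\tau_{i,k}$ denotes $\exp_i(k)$. Put
$$\varphi_{d,k}=B\big(G(0)\Rightarrow G(\tau_{d+1,k})\big).$$

**Theorem 3.8:** *Let $\Lambda$ be any set, possibly empty, of sentences about $0$ and $f$ that are true in the intended interpretation. For all $d\ge0$ and $k\ge1$,*
$$\mathrm{loss}(\Delta^*,\varphi_{d,k})\ge\exp_{d+1}(k).$$
*Moreover, $\varphi_{d,k}$ has a derivation from $\Delta^*$ of depth at most $d$ and size polynomial in $2^dk$, which uses neither nested conditionals nor RIG.*

**Proof:** Let $T=\exp_{d+1}(k)$. Take the domain $\mathbb N$ and worlds $w_0,\ldots,w_{T-1}$, with every $\Pr_n$ uniform. Interpret $0$ and $f$ as intended, and let $G(a)$ hold at $w_j$ iff $a\le j$. Each instance of $G(x)\Rightarrow G(x')$ fails in at most one world, so the strict readings of A1–A4 hold with $\epsilon=1/T$. But $G(0)\Rightarrow G(\tau_{d+1,k})$ fails in every world. Thus $\Delta^*\models_{\epsilon,K\epsilon}\varphi_{d,k}$ fails for all $1\le K<T$.

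The derivation needs some preparation, because F1 does not allow terms to be substituted into conditionals. All conditionals below have the form $B\theta$ with $\theta$ first-order. Call a formula *light* if $d\ge1$ and it has depth less than $d$, or if $d=0$ and it is unipolar and quantifier-free. Subformulas of light formulas are light. If $\alpha$ is light, then $\forall z\alpha$ has depth at most $d$. The following rules can therefore be derived within depth $d$.

- **(D1)** From a first-order line $(\theta_1\wedge\cdots\wedge\theta_j)\Rightarrow\theta$, where $j\ge0$, infer $(B\theta_1\wedge\cdots\wedge B\theta_j)\Rightarrow B\theta$. This uses C1, C2, and R2.
- **(D2)** From a light $\alpha\Rightarrow\beta$, with $z$ not free in $\alpha$, infer $\alpha\Rightarrow\forall z\beta$. This uses Gen, F2, and F3.
- **(D3)** From $z=t\Rightarrow\alpha$, with $\alpha$ light and $z$ occurring in neither $t$ nor $\alpha$, infer $\alpha$. To see this, apply (D2) to $\neg\alpha\Rightarrow z\ne t$, and use the first-order validity $\neg\forall z(z\ne t)$.
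- **(D4)** Rename a free variable in a light line. This uses Gen and F1.

For every term $t$ and every variable $z$ not in $t$, we can derive
$$z=t\Rightarrow B(z=t).\tag{1}$$
If $t$ is a variable, apply F4 to $B(z=z)$. If $t$ is $0$, use A2 and (D4). If $t=f(t_1,t_2)$, take new variables $z_1$ and $z_2$. The induction hypothesis, a renamed copy of A3, and (D1) give
$$z_1=t_1\Rightarrow\big(z_2=t_2\Rightarrow(z=t\Rightarrow B(z=t))\big),$$
and two uses of (D3) give (1).

Next, let $\alpha(z)$ be light, and suppose that substituting $t$ for $z$ captures no variable. Then we can derive
$$z=t\Rightarrow(\alpha(z)\Leftrightarrow\alpha(t))\tag{2}$$
by induction on $\alpha$. First-order formulas are handled by $\Lambda$-AX, and formulas $B\theta$ by (1) and (D1). Connectives, and subformulas in which $z$ is not free, are handled by C0. Quantifiers occur only if $d\ge1$. In that case light formulas are closed under the connectives, so F1 and (D2) handle them.

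Applying (2) with a new variable $z$, and then removing $z$ by (D3), gives three more rules. In each, $\alpha$ is light and no variable is captured.

- **(D5)** From $\alpha(x)$ infer $\alpha(t)$. (First rename $x$ to $z$.)
- **(D6)** From $t_1=t_2$ and $\alpha(t_1)$ infer $\alpha(t_2)$. (Use (2) for both terms.)
- **(D7)** If $\forall y\alpha(y)$ is light, derive $\forall y\alpha(y)\Rightarrow\alpha(t)$. (First instantiate $y$ to $z$ by F1.)

Each use of (D1)–(D7) expands into a derivation of size polynomial in the size of the formulas involved.

Now take distinct new variables $y_0,y_1,\ldots$, and define
$$H_0(y,z)=B(G(y)\Rightarrow G(z)),$$
$$J_i(x)=\forall y_i\,H_i(y_i,f(y_i,x)),\qquad H_{i+1}(y,z)=\big(J_i(y)\Rightarrow J_i(z)\big).$$
The formula $J_0$ is unipolar, so $J_i$ and $H_{i+1}$ have depth $i$. Thus $J_i$ is light for $i<d$, and $H_i$ is light for $i\le d$. Each $H_i$ is transitive: the formula $(H_i(t_1,t_2)\wedge H_i(t_2,t_3))\Rightarrow H_i(t_1,t_3)$ follows from (D1) if $i=0$, and is a tautology otherwise. The derivation has three steps.

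*Step 1: derive $H_i(x,x')$ for $i\le d$, and $J_i(0)$ for $i<d$.* The formula $H_0(x,x')$ is A4. Let $i<d$. By (D7), $J_i(x)$ implies both
$$H_i(y_i,f(y_i,x))\quad\text{and}\quad H_i\big(f(y_i,x),f(f(y_i,x),x)\big).$$
By transitivity, an instance of A1, and (D6), it implies $H_i(y_i,f(y_i,x'))$. Then (D2) gives $J_i(x)\Rightarrow J_i(x')$, which is $H_{i+1}(x,x')$. Finally, $J_i(0)$ is $\forall y_iH_i(y_i,y_i')$, which follows from $H_i(x,x')$ by (D4) and Gen.

*Step 2: derive $H_d(x,f(x,\bar j))$ for $j=0,\ldots,k$.* The case $j=0$ is given by Step 1. Given the line for $j$, substitute $f(x,\bar j)$ for $x$ by (D5). Transitivity gives $H_d(x,f(f(x,\bar j),\bar j))$. An instance of A1 and (D6) turn this into the line for $j+1$.

*Step 3: descend to $H_0$.* Substituting $0$ for $x$ in the last line of Step 2 gives $H_d(0,\tau_{1,k})$. For $i<d$, the lines $H_{i+1}(0,t)$ and $J_i(0)$ give $J_i(t)$, and (D7) then gives $H_i(0,f(0,t))$. After $d$ such moves we reach $H_0(0,\tau_{d+1,k})$, which is $\varphi_{d,k}$.

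There are $O(k+d)$ uses of derived rules, on formulas of size $O(2^d(k+d))$. This gives the size bound. ∎

**Corollary 3.9:** *Fix $d\ge0$.*

*(a) The supremum of the losses of entailments with derivations of size at most $\ell$ and depth at most $d$, over all vocabularies and all $\Lambda$, is $\exp_{d+1}(\ell^{\Theta(1)})$. In particular, without a restriction on depth, no elementary function of $\ell$ bounds the loss.*

*(b) For $\Lambda$ as in Theorem 3.8, $\varphi_{d+1,k}$ has a derivation from $\Delta^*$ of depth at most $d+1$ and size polynomial in $k$, but every derivation of it of depth at most $d$ has size $2^{\Omega(k)}$.*

**Proof:** Part (a) combines Theorems 3.5 and 3.8. For (b), Theorem 3.8 supplies the short derivation. If there is also one of size $\ell$ and depth at most $d$, then $\exp_{d+2}(k)\le\exp_{d+1}(c\ell^4)$, so $c\ell^4\ge2^k$. ∎

Since the lower bound uses no nested conditionals, it leaves open whether they need to be charged two units of depth.

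For a system designer, Theorem 3.5 means that any derivation in the full logic can be given numbers afterwards. To obtain the lax reading of the conclusion at a target error $\delta$, it suffices to secure the strict readings of the assumptions with $\epsilon=\delta/K$, where $K$ is the bound in the theorem. Theorem 3.8 shows that a short derivation may nevertheless require an unusable $\epsilon$. With $d=1$ and $k=7$, an error of $2^{-128}$ per session is consistent with certain failure. Neither $\Delta^*$ nor $\varphi_{d,k}$ contains a negated conditional, although A2 and A3 lie outside $\mathcal L_C^0$. What allows so large a loss to have so short a proof is the use of quantified lemmas saying that if one event is negligible, then so is another. Each layer of such lemmas can cost one exponential, and no more.

## References

Ackermann, W. 1940. Zur Widerspruchsfreiheit der Zahlentheorie. *Mathematische Annalen* 117.

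Adams, E. 1975. *The Logic of Conditionals*. Reidel.

Baelde, D.; Fontaine, C.; Koutsos, A.; Scerri, G.; and Vignon, T. 2024. A probabilistic logic for concrete security. In *Proc. IEEE Computer Security Foundations Symposium*.

Buss, S. R. 2012. Sharpened lower bounds for cut elimination. *Journal of Symbolic Logic* 77(2).

Carbone, A. 2000. Cycling in proofs and feasibility. *Transactions of the AMS* 352:2049–2075.

Datta, A.; Halpern, J. Y.; Mitchell, J. C.; Roy, A.; and Sen, S. 2015. A symbolic logic with concrete bounds for cryptographic protocols. arXiv:1511.07536.

Dubois, D., and Prade, H. 1994. Conditional objects as nonmonotonic consequence relationships. *IEEE Transactions on Systems, Man, and Cybernetics* 24(12).

Friedman, N.; Halpern, J. Y.; and Koller, D. 2000. First-order conditional logic for default reasoning revisited. *ACM Transactions on Computational Logic* 1(2).

Gilio, A. 2000. Precise propagation of upper and lower probability bounds in System P. arXiv:math/0003046.

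Goldszmidt, M.; Morris, P.; and Pearl, J. 1993. A maximum entropy approach to nonmonotonic reasoning. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 15(3).

Halpern, J. Y. 2008. From qualitative to quantitative proofs of security properties using first-order conditional logic. In *Proc. AAAI*. arXiv:0804.2155. A later version, with a somewhat different axiomatization, appears in the *Journal of Computer Security*.

Neri, M.; Oliva, P.; and Pischke, N. 2026. A systematic way of analysing proofs in probability theory. arXiv:2604.08078.

Orevkov, V. P. 1979. Lower bounds for increasing complexity of derivations after cut elimination. *Zapiski Nauchnykh Seminarov LOMI* 88.

Parikh, R. 1971. Existence and feasibility in arithmetic. *Journal of Symbolic Logic* 36(3).

Pudlák, P. 1998. The lengths of proofs. In Buss, S. R., ed., *Handbook of Proof Theory*. Elsevier.

Pudlák, P., and Buss, S. R. 1995. How to lie without being (easily) convicted and the lengths of proofs in propositional calculus. In *Proc. Computer Science Logic '94*.

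Statman, R. 1979. Lower bounds on Herbrand's theorem. *Proceedings of the AMS* 75(1).
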